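# Lyapunov-Based Neural Network Control Under Non-Vanishing Noise: Score Matching at High Gain and a Sharp Freezing Threshold for Scalar Plants

Claude

*Autonomous unpublished manuscript*

**Abstract**—A recent Lyapunov-based deep neural network (Lb-DNN) controller for stochastic systems assigns one network to the drift and two to the diffusion. This paper asks what such networks learn when the noise does not vanish, and answers the question for periodic references in two regimes. The first is a large feedback gain $k$, with periodic noise covariance, forgetting of order $1/k$, and all layers adapting. Over times of order $k$, and until projection acts, the weights follow the gradient flow of a score matching loss in which the diffusion targets do not appear. The second is an arbitrary gain with fixed hidden layers. Consider a scalar plant with constant noise intensity $a$, a reference of variance $C$, and a drift network alone, whose analytic features span the drift and the affine functions. Without forgetting or projection, the long-run mean-square error is almost surely $\min\{a/(2k),C\}$. For $a\ge 2kC$ the state freezes, in time average, at the mean of the reference, despite persistent excitation. This law holds approximately under weak forgetting, wide projection, and small hidden-layer motion. In higher dimensions, the error covariance of affine networks is computed in three cases. Sufficiently wide networks are shown to keep the state within mean distance $O(1/k)$ of a smooth path, whereas exact model knowledge gives order $k^{-1/2}$.

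## I. Introduction

Adaptive controllers for stochastic nonlinear systems are usually certified by a Lyapunov inequality [1], [2]. Such an inequality bounds the errors from above. It does not identify what the estimator converges to, or how large the errors actually are.

To see why these questions are delicate, consider the error system and update law

$$
\mathrm de=\big(f(x)-\Phi(x,\theta)-ke\big)\mathrm dt+G\,\mathrm d\omega,\qquad \dot\theta=\gamma\,\partial_\theta\Phi(x,\theta)^\top e, \tag{1}
$$

where $e=x-x_d$ and the network $\Phi$ is meant to cancel $f$. The update law is the basis of Lb-DNN control [3]. Akbari, Nino, Patil, and Dixon [1] apply it under non-vanishing noise and add two networks for the diffusion. In (1), the same noise enters $e$ and the argument of the Jacobian, so their product is biased even when $\Phi=f$. It is classical that correlations of this kind cause parameter drift [4]. Three issues remain.

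- *No description of the learned function:* Without noise, kernel versions of (1) interpolate $f$ along the trajectory [5]. Gradient-flow descriptions of adaptation are organized around a prediction loss [6], and Langevin variants inject noise into the weights [6], [7]. These results do not identify the loss that (1) descends when the plant is noisy.
- *Upper bounds only:* Regret bounds relative to a known-model controller [8] and almost sure guarantees for nonlinear parameterizations [9] are available in discrete time. Stationary regimes are studied in [10], for regulation with noise added to the parameters, and in [11], through transfer operators. To the best of the author's knowledge, the long-run tracking error of (1) has not been computed.
- *No exact excitation threshold:* Under bounded disturbances, the parameters remain bounded if the excitation is large enough relative to the disturbance, and they may diverge otherwise [12]. This condition is only sufficient, and it does not cover Wiener noise.

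This paper addresses these issues for periodic references. The contributions are as follows.

1. For the three-network controller of [1], with any smooth architecture, the high-gain limit of the weights is identified up to the time at which projection acts (Theorem 1). The limit is a gradient flow for a form of Hyvärinen's score matching loss [13]. The drift network is rewarded for adding a restoring force, and the diffusion targets play no role.
2. For scalar plants and nearly fixed analytic features, upper and lower bounds on the long-run error are proved at every gain and learning rate (Theorem 2). They coincide for constant noise intensity and exact representation. The resulting law is independent of the features and of the frequency of the reference, and it has a sharp threshold at which tracking ceases.
3. In higher dimensions, with fixed or nearly fixed features, adaptation is shown to reduce the error below that of the known-model controller with the same gain. For affine features the exact covariance is found in three cases (Theorem 3). For sufficiently rich features the distance to the desired path improves by a full factor of order $\sqrt k$ (Theorem 4).

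Theorem 1 uses the perturbed test function method [14]; the new element is the limit. The orthogonality between errors and features used in Theorems 2–4 is a form of the calibration argument of [15], and its geometric meaning is the self-consistency of principal curves [16]. The matching lower bounds rest on a different observation: large weights pin the state in place.

## II. Notation

The Euclidean norm of a vector and the Frobenius norm of a matrix are written $\|\cdot\|$. The semidefinite order is $\preceq$, the pseudo-inverse of $A$ is $A^+$, and $(z)_+\triangleq\max\{z,0\}$. Time averages are written $\langle h\rangle_T\triangleq T^{-1}\int_0^Th\,\mathrm dt$, and $\langle h\rangle$ is the mean of a periodic function. The letter $c$ denotes a positive constant that may change between occurrences.

Let $M$ be a continuous scalar local martingale with $M(0)=0$ and quadratic variation $[M]$. Three standard facts are used [17].

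- **(M1)** If $[M]_\infty\le v$, then $\mathbb P(\sup|M|\ge z)\le2\exp(-z^2/(2v))$.
- **(M2)** Almost surely, $M(T)=o([M]_T)+O(1)$ as $T\to\infty$.
- **(M3)** If $\mathrm d[M]\le v\,\mathrm dt$, then the $\frac14$-Hölder seminorm of $M$ on $[t,t+L]$ has conditional expectation, given the past at $t$, bounded by a constant depending only on $v$ and $L$.

### A. Deep Neural Network Model

A network $\Phi(\kappa,\theta)$ is a composition of affine maps and $\mathcal C^\infty$ activations, of any depth and width, with shortcut connections allowed. The vector $\theta$ collects its weights and biases. The output layer is linear, so $\Phi=W\phi$, where the *feature vector* $\phi$ contains the outputs of the last hidden layer, any shortcuts, and the constant $1$.

## III. Dynamics and Control Objective

The plant is

$$
\mathrm dx=\big(f(x)+g_1(x)u\big)\mathrm dt+G(x,t)\,\mathrm d\omega,\qquad G\triangleq g_2(x)\Sigma(t),
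$$

where $x\in\mathbb R^n$ and $\omega$ is a standard Wiener process. Let $a\triangleq GG^\top$ and $e\triangleq x-x_d$. Initial conditions are deterministic.

**Assumption 1.** The maps $f$ and $g_2$ are locally Lipschitz, $\Sigma$ is bounded and measurable, and $g_1$ is known and has full row rank.

**Assumption 2.** The reference $x_d$ is $\mathcal C^1$ and $T_d$-periodic.

Both assumptions are in force throughout. The mean and covariance of the reference are $m\triangleq\langle x_d\rangle$ and $C\triangleq\langle(x_d-m)(x_d-m)^\top\rangle$. The objective is to describe the weights and the empirical covariances

$$
P_T\triangleq\langle ee^\top\rangle_T,\qquad X_T\triangleq\langle(x-m)(x-m)^\top\rangle_T .
$$

The benchmark is the known-model controller $u=g_1^+(\dot x_d-ke-f(x))$. For constant $a$, it makes $e$ an Ornstein–Uhlenbeck process, so that $P_T\to a/(2k)$ and $X_T\to C+a/(2k)$.

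## IV. Control Design

This section recalls the design of [1].

### A. Deep Neural Network Architecture

The three networks enter the control input through

$$
N(x,y,\theta)\triangleq\Phi_1(x,\theta_1)+\tfrac12(x-y)\Phi_2(x,\theta_2)+\Phi_3(x,y,\theta_3),
$$

evaluated at $y=x_d$, where $\Phi_2$ is scalar. Write $\operatorname{vec}g_2(x)=\Psi e+\operatorname{vec}g_2(x_d)$. In [1], $\Phi_1$ is assigned to $f$, while $\Phi_2$ and $\Phi_3$ are assigned to constant multiples of $\operatorname{tr}(\Psi^\top\Psi)$ and $\Psi^\top\operatorname{vec}g_2(x_d)$.

### B. Adaptive Update Law

The three update laws have the common form

$$
\dot\theta_\ell=\gamma_\ell\big(\partial_{\theta_\ell}N(x,x_d,\theta)^\top e-\varsigma_\ell(t)\theta_\ell\big),\qquad \ell\in\{1,2,3\}. \tag{2}
$$

The coefficient $\varsigma_\ell$ combines a forgetting factor $\sigma_\ell$ with the smooth radial projection of [18]. It satisfies $\varsigma_\ell\ge\sigma_\ell$, with equality when $\|\theta_\ell\|\le\bar\theta_\ell$. The values $\sigma_\ell=0$ and $\bar\theta_\ell=\infty$ are permitted here. Let $\Gamma\triangleq\operatorname{diag}(\gamma_1I,\gamma_2I,\gamma_3I)$.

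### C. Controller and Closed-Loop Error System

The input $u=g_1^+(\dot x_d-ke-N(x,x_d,\theta))$ yields

$$
\mathrm de=\big(f(x)-N(x,x_d,\theta)-ke\big)\mathrm dt+G\,\mathrm d\omega. \tag{3}
$$

## V. Stability Analysis

The infinite-horizon escape estimate in [1, Lemma 1] is not used, because it fails as stated. For $\mathrm dz=-z\,\mathrm dt+\mathrm d\omega$ with $z(0)=0$, it would give $\mathbb P(\sup_tz^2\ge\lambda)\le1/(2\lambda)$, whereas this probability is one. Accordingly, the finite-horizon result below has local hypotheses, and the long-run results have global ones.

### A. High-Gain Limit of the Weights

For $\lambda_\ell\ge0$, define

$$
\mathcal J(t,\theta)\triangleq\tfrac12\|f(x_d)-N(x_d,x_d,\theta)\|^2-\tfrac12\operatorname{tr}\big(a(x_d,t)\,\partial_xN(x_d,x_d,\theta)\big)+\tfrac12\sum_\ell\lambda_\ell\|\theta_\ell\|^2,
$$

where $\partial_x$ acts on the first argument only.

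**Theorem 1.** *Let $\Sigma$ be $T_d$-periodic, let $\sigma_\ell=\lambda_\ell/k$, and let all other data be independent of $k$. Put $J\triangleq\langle\mathcal J\rangle$. Suppose that the solution of*

$$
\vartheta'=-\Gamma\nabla J(\vartheta),\qquad\vartheta(0)=\theta(0),
$$

*exists on $[0,\bar\tau]$ and satisfies $\|\vartheta_\ell\|<\bar\theta_\ell$ there for each $\ell$. Then there are $c_0,c_1,\delta_0>0$ with the following property. For all $k\ge1$ and $0<\delta\le\delta_0$, with probability at least $1-c_1k^2\exp(-c_0k\delta^2)$, the solution of (2)–(3) exists on $[0,k\bar\tau]$ and satisfies there*

$$
\|\theta(t)-\vartheta(t/k)\|\le\delta,\qquad\|e(t)\|\le\|e(0)\|\exp(-kt)+\delta .
$$

*Proof:* Choose $\delta_0<1$ so that projection is inactive within distance $2\delta_0$ of $\vartheta([0,\bar\tau])$. Let $\tau$ be the minimum of $k\bar\tau$ and the first time at which $\|e\|\ge\|e(0)\|+1$ or $\|\theta(t)-\vartheta(t/k)\|\ge2\delta_0$. Up to $\tau$, the pair $(e,\theta)$ lies in a compact set independent of $k$. All stochastic integrals below are stopped at $\tau$, and all constants are independent of $k$. Fix $\eta\in[k^{-1/2},1]$.

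For $t\in[j/k,(j+1)/k]$, the norm of $\int_0^t\exp(-k(t-s))G\,\mathrm d\omega$ is at most that of $\int_0^t\exp(ks-j)G\,\mathrm d\omega$. Each coordinate of the latter has quadratic variation at most $c/k$ at time $(j+1)/k$. Applying (M1), a union bound over $j\le k^2\bar\tau$, and variation of constants in (3) yields

$$
\|e(t)\|\le\|e(0)\|\exp(-kt)+c\eta,\qquad t\le\tau, \tag{4}
$$

outside an event of probability at most $ck^2\exp(-k\eta^2/c)$.

The martingales $M_0,M_1,\dots$ introduced below are finitely many, and each has quadratic variation at most $ck$. By (M1), after removing another event with the same probability bound, each is at most $k\eta$ in absolute value.

Itô's formula for $\|e\|^2$ gives $2k\int_0^\tau\|e\|^2\mathrm dt\le ck+M_0(\tau)$, so $\int_0^\tau\|e\|^2\mathrm dt\le c$. Combining this with (4) and $k\eta\ge1$ yields

$$
\int_0^\tau\big(\|e\|+k\|e\|^3\big)\mathrm dt\le ck\eta. \tag{5}
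$$

Fix a scalar weight $\theta^i$ of network $\ell$. Let $h\triangleq\partial_{\theta^i}N$, and let $H$ be the symmetric part of $\partial_x\partial_{\theta^i}N$, both evaluated at $(x_d,x_d,\theta)$. Expanding (2) in $x$ gives

$$
\gamma_\ell^{-1}\dot\theta^i=h^\top e+e^\top He-\lambda_\ell\theta^i/k+O(\|e\|^3). \tag{6}
$$

Let $U\triangleq h^\top e+\frac12e^\top He$. The derivatives $\dot x_d$ and $\dot\theta$ are bounded, and $f$, $N$, and $a$ are locally Lipschitz in $x$. Hence Itô's formula gives

$$
\mathrm dU=\Big(-k(h^\top e+e^\top He)+h^\top\big(f(x_d)-N(x_d,x_d,\theta)\big)+\tfrac12\operatorname{tr}\big(a(x_d,t)H\big)+O(\|e\|)\Big)\mathrm dt+\mathrm dM_i .
$$

Adding $k$ times (6) cancels the first term and leaves

$$
k\gamma_\ell^{-1}\mathrm d\theta^i+\mathrm dU=-\partial_{\theta^i}\mathcal J(t,\theta)\,\mathrm dt+O(\|e\|+k\|e\|^3)\,\mathrm dt+\mathrm dM_i .
$$

Since $U$ is bounded, integrating and using (5) yields

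$$
\theta(t)=\theta(0)-\frac1k\int_0^t\Gamma\nabla\mathcal J(s,\theta(s))\,\mathrm ds+O(\eta),\qquad t\le\tau. \tag{7}
$$

The function $t\mapsto\vartheta(t/k)$ varies by $O(1/k)$ over each of $O(k)$ periods. It therefore satisfies the same integral equation with remainder $O(1/k)$. Grönwall's inequality gives $\|\theta(t)-\vartheta(t/k)\|\le c\eta$ on $[0,\tau]$.

Taking $\eta=\delta/c$ with $c$ large proves both bounds up to $\tau$, and these force $\tau=k\bar\tau$. If $\delta/c<k^{-1/2}$, the claim is vacuous for large $c_1$. ∎

Theorem 1 has three consequences for the limiting flow.

First, an exact fit is generally not an equilibrium. Suppose that $\Phi_1=f$, $\Phi_3=0$, $\lambda_1=0$, and $\Phi_1$ has a linear shortcut. The gradient of $J$ with respect to the shortcut matrix is then $-\frac12\langle a(x_d,t)\rangle$.

Second, the flow depends on the diffusion only through $a(x_d,t)$, so it does not involve $\Psi$. The weights $\theta_2$ enter $J$ only through

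$$
-\tfrac14\big\langle\operatorname{tr}a(x_d,t)\,\Phi_2(x_d,\theta_2)\big\rangle+\tfrac12\lambda_2\|\theta_2\|^2 .
$$

Thus $\Phi_2$ fits nothing. It increases its own output, subject to the penalty, and that output is added to the feedback gain.

Third, for $a=2I$ and smooth $f$, the unpenalized loss of the drift network alone is $\langle\frac12\|s\|^2+\operatorname{div}s\rangle$ plus a constant, where $s=f-\Phi_1$. This is the objective of [13], with the reference as the data. If the data had a smooth, positive, rapidly decaying density $\rho$, its minimizer would be $\Phi_1=f-\nabla\log\rho$. The loss therefore favors a force toward the places where the reference spends its time. The remaining results quantify the effect of this force.

### B. Long-Run Error for Scalar Plants

The gain is now arbitrary, but the hidden layers of the drift network are restricted. Write its output as $W\phi_t$, and let $\gamma\triangleq\gamma_1$.

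**Assumption 3.** There is a locally Lipschitz feature map $\phi:\mathbb R^n\to\mathbb R^p$ of at most linear growth. Its components are linearly independent, and their span contains the affine functions. For some $W^*$, $\bar\varepsilon\in[0,k)$, $\mu\ge0$, and constant matrices $a_\pm\succeq0$, the following hold at all times.

1. $\dot W=\gamma(e\phi_t^\top-\varsigma W)$, where $\varsigma\ge0$, and $\varsigma\le\mu^2$ whenever $\mu\|W\|\le1$.
2. $\|\phi_t-\phi(x)\|\le\mu(1+\|e\|)$, and all weights other than $W$ stay in a compact set.
3. $\|f(x)-W^*\phi(x)-\frac12e\Phi_2-\Phi_3\|\le\bar\varepsilon\sqrt{1+\|e\|^2}$.
4. $a_-\preceq a(x,t)\preceq a_+$.

Item 1 is the law (2) for the output layer, with forgetting factor at most $\mu^2$ and projection radius at least $1/\mu$. For Lipschitz activations, item 2 holds if the hidden weights are confined near their initial values. The case $\mu=0$ means fixed hidden layers, no forgetting, and no projection. Item 3 absorbs the reconstruction error and the two diffusion networks. It holds with $\bar\varepsilon=0$ if those networks are omitted and $f=W^*\phi$. A linear shortcut supplies the affine functions.

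From here on, constants may depend on $k,\gamma,\bar\varepsilon,a_\pm,\phi,W^*$, and $x_d$, but not on $\mu$. Let $\tilde W\triangleq W^*-W$. Then (3) becomes

$$
\mathrm de=(\tilde W\phi_t-ke+\varepsilon)\,\mathrm dt+G\,\mathrm d\omega,\qquad 2\|e\|\|\varepsilon\|\le(\bar\varepsilon+c\mu)(1+2\|e\|^2). \tag{8}
$$

Consider the matrix-valued Lyapunov function $\mathcal V\triangleq ee^\top+\gamma^{-1}\tilde W\tilde W^\top$, and let $V\triangleq\operatorname{tr}\mathcal V$. In Itô's formula the terms containing $\phi_t$ cancel, which gives

$$
\mathrm d\mathcal V=\big(a-2kee^\top+e\varepsilon^\top+\varepsilon e^\top-\Pi\big)\mathrm dt+\mathrm dM, \tag{9}
$$

where $\Pi\triangleq\varsigma(WW^\top+\tilde W\tilde W^\top-W^*W^{*\top})$ and $\mathrm dM\triangleq e(G\,\mathrm d\omega)^\top+(G\,\mathrm d\omega)e^\top$. Define

$$
\bar P\triangleq\frac{\operatorname{tr}a_++\bar\varepsilon}{2(k-\bar\varepsilon)} .
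$$

**Lemma 1.** *Let Assumption 3 hold with $\mu$ sufficiently small. Almost surely, the solution exists for all time, $M(T)=o(T)$, and*

$$
\limsup_{T\to\infty}\operatorname{tr}P_T\le\bar P+c\mu,\qquad
\limsup_{T\to\infty}\|\langle e\phi(x)^\top\rangle_T\|\le c\mu,\qquad
\limsup_{T\to\infty}\|X_T+P_T-C\|\le c\mu .
$$

*Proof:* See Appendix. ∎

The next lemma states that a scalar plant driven by large weights tracks essentially no better than a constant.

**Lemma 2.** *Let Assumption 3 hold with $n=1$ and $\phi$ real analytic. For each $\delta>0$ there is $L>0$, and then for each $A>0$ there is $\Lambda\ge1$, with the following property. Suppose that $\mu\le1/\Lambda$ and that, on an interval $\mathcal I$ of length $L$,*

$$
\int_{\mathcal I}e^2\mathrm dt\le A,\qquad\Big|\int_s^tG\,\mathrm d\omega\Big|\le A|t-s|^{1/4}\quad\text{for all }s,t\in\mathcal I. \tag{10}
$$

*If $\|W\|\ge\Lambda$ throughout $\mathcal I$, then $\int_{\mathcal I}e^2\mathrm dt\ge(C-\delta)L$.*

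*Proof:* See Appendix. ∎

**Theorem 2.** *Let Assumption 3 hold with $n=1$ and $\phi$ real analytic. For each $\delta>0$ there is $\mu_\delta>0$ such that, if $\mu\le\mu_\delta$, then almost surely every limit point $(P,X)$ of $(P_T,X_T)$ satisfies $|X+P-C|\le\delta$ and*

$$
\min\Big\{\frac{a_--\bar\varepsilon}{2(k+\bar\varepsilon)},C\Big\}-\delta\;\le\; P\;\le\;\min\Big\{\frac{a_++\bar\varepsilon}{2(k-\bar\varepsilon)},C\Big\}+\delta . \tag{11}
$$

*In particular, if $a$ is constant and $\mu=\bar\varepsilon=0$, then almost surely*

$$
P_T\to\min\Big\{\frac a{2k},C\Big\},\qquad X_T\to\Big(C-\frac a{2k}\Big)_+,\qquad\frac{\langle\|W\|^2\rangle_T}{T}\to\frac\gamma2(a-2kC)_+ . \tag{12}
$$

*Proof:* Lemma 1 and $X\ge0$ give the bound on $|X+P-C|$ and the upper bound in (11). Let $q$ be the minimum on the left of (11). It may be assumed that $q>0$. For the lower bound, time is split according to the size of $w\triangleq\gamma^{-1}\|\tilde W\|^2$.

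Fix a smooth nonincreasing function $\psi_0$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Let $\psi(v)\triangleq\psi_0(v/b)$, where $b$ is large and is chosen below, and let $\mu\le1/b$. When $w\le2b$, it follows that $\|W\|^2\le cb\le b^2$. In that case $\varsigma\le\mu^2$ and $|\Pi|\le c/b$.

*Moderate weights.* The function $\Xi(v)\triangleq\int_0^v\psi$ is bounded, and (9) gives

$$
\mathrm d\,\Xi(V)=\Big(\psi(V)\big(a-2ke^2+2e\varepsilon-\Pi\big)+2\psi'(V)ae^2\Big)\mathrm dt+\psi(V)\,\mathrm dM .
$$

Averaging and using (8), (M2), Lemma 1, and $|\psi'|\le c/b$ yields

$$
2(k+\bar\varepsilon)\langle\psi(V)e^2\rangle_T\ge(a_--\bar\varepsilon)\langle\psi(V)\rangle_T-c/b-o(1).
$$

Since $V=e^2+w$, it holds that $\psi(w)\ge\psi(V)\ge\psi(w)-ce^2/b$. Therefore

$$
\langle\psi(w)e^2\rangle_T\ge q\langle\psi(w)\rangle_T-c/b-o(1). \tag{13}
$$

*Large weights.* Take $L$ from Lemma 2, and call the window $[jL,(j+1)L]$ good if (10) holds on it. By Lemma 1, the windows violating the first condition in (10) have upper density at most $cL/A$. By (M3), each window violates the second condition with conditional probability at most $c_L/A$. The strong law for bounded martingale differences turns this into an almost sure bound on the upper density of such windows. Hence $A$ can be fixed, independently of $b$ and $\mu$, so that the bad windows have upper density at most $\delta$. This fixes $\Lambda$.

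The update law gives $|\frac{\mathrm d}{\mathrm dt}\psi(w)|\le cb^{-1/2}(1+e^2)$. Choose $b\ge\max\{\Lambda,1/\delta\}$ so large that $\psi(w)$ oscillates by at most $\delta$ on every good window, and that $w>b$ implies $\|W\|\ge\Lambda$.

On a good window $\mathcal I$, let $\zeta\triangleq\min_{\mathcal I}(1-\psi(w))$. If $\zeta>0$, then $w>b$ throughout $\mathcal I$, and Lemma 2 applies. Thus, whether or not $\zeta>0$,

$$
\int_{\mathcal I}(1-\psi(w))e^2\mathrm dt\ge\zeta(q-\delta)L\ge q\int_{\mathcal I}(1-\psi(w))\,\mathrm dt-(q+1)\delta L .
$$

On a bad window, the outer inequality holds with the last term replaced by $qL$. Summing over windows gives

$$
\langle(1-\psi(w))e^2\rangle_T\ge q\langle1-\psi(w)\rangle_T-(2q+1)\delta-o(1). \tag{14}
$$

Adding (13) and (14) yields $\liminf P_T\ge q-c\delta$, where $c$ does not depend on $\delta$. Rescaling $\delta$ proves (11).

If $a$ is constant and $\mu=\bar\varepsilon=0$, then $\delta$ is arbitrary, which gives the first two limits in (12). In this case $\Pi=0$ and $\varepsilon=0$, so (9) gives $V(T)/T\to(a-2kC)_+$. Averaging over time and using the boundedness of $P_T$ gives the third limit. ∎

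For $a\ge2kC$, (12) gives $X_T\to0$, so the state spends almost all of its time near $m$. This is not caused by a lack of excitation. For nonconstant $x_d$, analyticity and linear independence make $\langle\phi(x_d)\phi(x_d)^\top\rangle$ positive definite.

The effect also persists when all three networks are present, provided Assumption 3 holds. If $a_-\ge2(k+\bar\varepsilon)C+\bar\varepsilon$ and $\mu\le\mu_\delta$, Theorem 2 gives $\limsup X_T\le2\delta$.

### C. Long-Run Error in Higher Dimensions

For constant $a\succ0$, let the columns of $B$ form a basis of the range of $C$, and define

$$
S\triangleq B(B^\top a^{-1}B)^{-1}B^\top,
$$

with $S\triangleq0$ if $C=0$. This is the shorted operator of [19], which is a Schur complement of $a$. It is the covariance of the noise that remains in the directions of the reference after regression on the noise in the other directions.

The following lemma replaces Lemma 2 for affine features. Let $t_j\triangleq jT_d$, and define

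$$
P^j\triangleq\frac1{T_d}\int_{t_j}^{t_{j+1}}ee^\top\mathrm dt,\qquad D^j\triangleq a-2kP_{t_j}.
$$

**Lemma 3.** *Let Assumption 3 hold with $\mu=\bar\varepsilon=0$, constant $a$, and affine $\phi$. The following holds almost surely. Whenever $(P^j,D^j)$ converges along a subsequence to $(P^\infty,D^\infty)$, there is a subspace of dimension $\operatorname{rank}D^\infty$ on which $v^\top P^\infty v\ge v^\top Cv$.*

*Proof:* See Appendix. ∎

**Theorem 3.** *Let Assumption 3 hold with $\mu=\bar\varepsilon=0$ and constant $a\succ0$. The following hold almost surely.*

*(a) Every limit point $P$ of $P_T$ satisfies $P\preceq C$ and $2kP\preceq S$. Unless $a\preceq2kC$, the weights diverge, in the sense that $\liminf T^{-1}\langle\|W\|^2\rangle_T>0$.*

*(b) If $\phi$ is affine, and either $\operatorname{rank}C\le1$ or $\operatorname{tr}(C^+S)\le2k$, then*

$$
P_T\to P^*\triangleq\frac{S}{\max\{2k,\operatorname{tr}(C^+S)\}} .
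$$

*(c) If $\phi$ is affine and $a\succ2kC$, then $P_T\to C$ and $X_T\to0$.*

*Proof:* Multiplying $x$, $x_d$, $W$, and $W^*$ by $a^{-1/2}$ preserves the form of the closed loop and the value of $\operatorname{tr}(C^+S)$. Hence it may be assumed that $a=I$, so that $S$ is the orthogonal projector onto the range of $C$. By (9) and Lemma 1,

$$
\mathcal V(T)/T=I-2kP_T+o(1). \tag{15}
$$

(a) Lemma 1 gives $P\preceq C$, so $P=SPS$. Equation (15) gives $2kP\preceq I$, and therefore $2kP\preceq S$. If $v^\top(I-2kC)v>0$ for some $v$, then (15) gives $\liminf V(T)/T>0$. Averaging over time proves the divergence.

(b) The case $C=0$ follows from (a), so let $C\ne0$. Part (a) also gives $(I-S)P_T\to0$. Hence every limit point of $D^j$ has the form $D^\infty=SD^\infty S+(I-S)$.

If $\operatorname{tr}(C^+D^\infty)>0$, then $\operatorname{rank}D^\infty>n-\operatorname{rank}C$. The subspace in Lemma 3 then contains a nonzero $v$ in the range of $C$. By the Cauchy–Schwarz inequality, $C^+\succeq vv^\top/(v^\top Cv)$, so $\operatorname{tr}(C^+P^\infty)\ge1$. Consequently, for each $\delta>0$ and all large $j$,

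$$
\operatorname{tr}(C^+D^j)\ge\delta\quad\Longrightarrow\quad\operatorname{tr}(C^+P^j)+\operatorname{tr}((I-S)P^j)\ge1-\delta. \tag{16}
$$

Indeed, $(P^j,D^j)$ would be bounded along any infinite sequence of exceptions, and a convergent subsequence would give a contradiction.

Let $y_j\triangleq t_j\operatorname{tr}(C^+D^j)$, so that

$$
y_{j+1}-y_j=T_d\big(\operatorname{tr}C^+-2k\operatorname{tr}(C^+P^j)\big).
$$

Sum these increments from the last index $i\le j$ with $y_i<\delta t_i$, or from the index at which (16) starts to hold if that is later. The terms involving $I-S$ contribute $o(t_j)$, so

$$
y_j\le\delta t_j+(\operatorname{tr}C^+-2k+2k\delta)_+\,t_j+o(t_j).
$$

Letting $j\to\infty$ and then $\delta\to0$ yields

$$
\liminf_{T\to\infty}\operatorname{tr}(C^+P_T)\ge\min\{1,\operatorname{tr}C^+/(2k)\}=\operatorname{tr}(C^+P^*).
$$

On the other hand, (a) gives $P\preceq P^*$ for every limit point $P$. In the rank-one case this uses $C=S/\operatorname{tr}C^+$. Thus $P^*-P$ is positive semidefinite, has range within that of $C$, and satisfies $\operatorname{tr}(C^+(P^*-P))\le0$. Hence $P=P^*$.

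(c) By (a), every limit point of $D^j$ satisfies $D^\infty\succeq I-2kC\succ0$. Lemma 3 then gives $\liminf\operatorname{tr}P^j\ge\operatorname{tr}C$. Together with $P\preceq C$, this yields $P_T\to C$. Lemma 1 gives $X_T\to0$. ∎

A curved path may span the whole state space, in which case $S=a$. Rich features nevertheless exploit the fact that the path is one-dimensional.

Let $\mathcal M\triangleq x_d([0,T_d])$ have reach at least $r>0$. This means that every point at distance less than $r$ from $\mathcal M$ has a unique nearest point in $\mathcal M$. Every embedded closed $\mathcal C^2$ curve has positive reach.

Call a sequence of feature maps $\phi^{(p)}$ *universal* if

$$
\inf_Z\sup_x\frac{\|h(x)-Z\phi^{(p)}(x)\|}{1+\|x\|}\to0\quad\text{as }p\to\infty
$$

for every continuous, compactly supported $h:\mathbb R^n\to\mathbb R^n$. One example is obtained by successively appending $\tanh$ neurons whose weights and biases form a dense sequence. This follows from the Hahn–Banach theorem, because no nonzero finite signed measure on $\mathbb R^n$ annihilates all $\tanh$ neurons [20].

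**Theorem 4.** *Fix $k$, $a_+$, $\bar\varepsilon<k$, a universal sequence, and $\delta>0$. For every sufficiently large $p$, if Assumption 3 holds with $\phi=\phi^{(p)}$ and sufficiently small $\mu$, then almost surely*

$$
\limsup_{T\to\infty}\big\langle\operatorname{dist}(x,\mathcal M)\big\rangle_T\le\frac{\operatorname{tr}a_++\bar\varepsilon}{2r(k-\bar\varepsilon)}+\delta .
$$

*Proof:* Let $\varrho\triangleq\operatorname{dist}(x,\mathcal M)$. For $0<\varrho<r$, let $\pi$ be the nearest point and $\nu\triangleq(x-\pi)/\varrho$. By [21, Thm. 4.8], $\pi$ is continuous in $x$, and $2r\nu^\top(y-\pi)\le\|y-\pi\|^2$ for all $y\in\mathcal M$. Substituting $y=x_d$, for which $y-\pi=\varrho\nu-e$, yields

$$
r\varrho\le2r\varrho-\varrho^2\le\|e\|^2+2(r-\varrho)\nu^\top e. \tag{17}
$$

Define $h(x)\triangleq2\min\{1,2\varrho/\delta\}(r-\varrho)\nu$ for $0<\varrho<r$, and $h\triangleq0$ elsewhere. This function is continuous and compactly supported, and

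$$
r(\varrho-\delta/2)\le\|e\|^2+h(x)^\top e. \tag{18}
$$

For $\varrho\ge r$, (18) follows from $\|e\|\ge\varrho$. For $\delta/2\le\varrho<r$, it follows from (17). In the remaining case, its left side is negative, and its right side is nonnegative by (17).

Given $\alpha>0$, for every large $p$ there is $Z$ with $\|h-Z\phi^{(p)}\|\le\alpha(1+\|x\|)$. Lemma 1 gives

$$
\limsup\langle h^\top e\rangle_T\le c\mu\|Z\|+\alpha\limsup\big\langle(1+\|x\|)\|e\|\big\rangle_T .
$$

For small $\mu$, $\limsup\operatorname{tr}P_T\le\bar P+1$, so the last average has a bound independent of $p$. Averaging (18) and choosing $\alpha$, then $p$, then $\mu$ completes the proof. ∎

Consider $n\ge2$, constant $a\succ0$, and an embedded $\mathcal C^2$ path. The known-model controller has a Gaussian error of covariance $a/(2k)$, so its mean distance to $\mathcal M$ is of order $k^{-1/2}$. Theorem 4 with $\delta=1/k$ gives $O(1/k)$, with a width and a value of $\mu$ that depend on $k$. The improvements in Theorems 3 and 4 come from learned feedback, and no bound on control effort is claimed.

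## VI. Examples

The following examples are evaluated in closed form rather than by simulation. Both use the drift network alone, with $\mu=0$ and $f$ in the span of the features.

First, let $n=1$, let $a$ be constant, and let $x_d=\alpha\sin(\Omega t)$. Take the features $1$, $x$, and any finite set of distinct shifts of $\tanh$. Since $\langle ex\rangle_T\to0$, (12) gives the in-phase gain from reference to state as

$$
\frac{\langle xx_d\rangle_T}{\langle x_d^2\rangle_T}\to\Big(1-\frac{a}{k\alpha^2}\Big)_+ .
$$

This gain is independent of $\Omega$, of $\gamma$, and of the number of neurons. It vanishes for every amplitude $\alpha\le\sqrt{a/k}$. The known-model controller has gain one at every amplitude.

Second, let $n=2$ and $x_d=(\alpha\sin t,0)^\top$, with affine features. Let $a$ have unit diagonal and off-diagonal entry $\rho\in(-1,1)$. Then $S=\operatorname{diag}(1-\rho^2,0)$, and Theorem 3(b) gives

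$$
\langle\|e\|^2\rangle_T\to\min\Big\{\frac{1-\rho^2}{2k},\frac{\alpha^2}2\Big\}.
$$

The known-model value is $1/k$. Adaptation removes the error in the second coordinate, together with the part of the first-coordinate noise that is correlated with the second.

## VII. Conclusion

Under non-vanishing noise, the Lb-DNN update law learns feedback in addition to a model. At high gain, the three networks jointly descend a score matching loss that ignores the assigned diffusion targets. With fixed features, the learned feedback can reduce the error below the known-model value, and for scalar plants it stops the motion altogether once $a\ge2kC$. A small error bound therefore does not certify that the reference is being followed. Two problems remain open: the long-run behavior with freely adapting hidden layers, and the exact covariance for $n\ge2$ outside the cases in Theorem 3.

## Appendix

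### Proof of Lemma 1

Item 1 of Assumption 3 implies

$$
\varsigma\le\mu^2(1+\varsigma\|W\|^2). \tag{19}
$$

Hence $\operatorname{tr}\Pi\ge\frac12\varsigma\|W\|^2-c\mu^2$ for small $\mu$. Taking the trace of (9) and using (8) yields

$$
\mathrm dV\le\Big(\operatorname{tr}a_++\bar\varepsilon+c\mu-2(k-\bar\varepsilon-c\mu)\|e\|^2-\tfrac12\varsigma\|W\|^2\Big)\mathrm dt+\mathrm d\operatorname{tr}M. \tag{20}
$$

Let $c\mu\le(k-\bar\varepsilon)/2$. The drift in (20) is bounded above, so stopping $V$ at increasing levels rules out explosion.

Let $Q(T)\triangleq\int_0^T\|e\|^2\mathrm dt$. Each entry of $M$ has quadratic variation at most $cQ$, so (M2) gives $M=o(Q)+O(1)$. Integrating (20) then proves the bound on $\operatorname{tr}P_T$. It also gives $M(T)=o(T)$, $\|W(T)\|=O(\sqrt T)$, and $\limsup\langle\varsigma\|W\|^2\rangle_T\le c$.

By (19), $\limsup\langle\varsigma\rangle_T\le c\mu^2$. The Cauchy–Schwarz inequality then gives $\limsup\langle\varsigma\|W\|\rangle_T\le c\mu$. Integrating the update law yields

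$$
\langle e\phi_t^\top\rangle_T=\frac{W(T)-W(0)}{\gamma T}+\langle\varsigma W\rangle_T .
$$

Together with item 2 of Assumption 3, this proves the second bound.

The components of $x-m$ lie in the span of the features, so $\limsup\|\langle e(x-m)^\top\rangle_T\|\le c\mu$. Averaging the outer square of $x_d-m=(x-m)-e$ proves the third bound. ∎

### Proof of Lemma 2

Let $R\triangleq1+\max|x_d|$ and $\beta\triangleq\delta/(16R)$. Let $L\ge16R^2T_d/\delta$ be a multiple of $T_d$.

There is $\eta>0$ such that, for every unit row vector $v$, the set $\{z\in[-R,R]:|v\phi(z)|\le3\eta\}$ has measure at most $\beta$. Otherwise, compactness of the sphere would give a unit $v$ for which $v\phi$ vanishes on a set of positive measure. This would contradict analyticity and linear independence. Divide $[-R,R]$ into closed cells $[z_i,z_i+\Delta]$, with $\Delta\le\beta$, on each of which $\phi$ oscillates by at most $\eta$.

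*The direction of the weights is nearly constant.* Let $v(t)\triangleq W/\|W\|$. The term $\varsigma W$ does not affect $v$, so $\|\dot v\|\le\gamma|e|\|\phi_t\|/\Lambda$ on $\mathcal I$. By (10), $v$ stays within $c(L+A)/\Lambda$ of its value $v_0$ at the start of $\mathcal I$. Let $h\triangleq v_0\phi$. For large $\Lambda$ and $\mu\le1/\Lambda$, it follows that $|v(t)\phi_t-h(x)|\le\eta$ whenever $|x|\le R$.

Call a cell regular if $|h|\ge2\eta$ on it. The other cells lie in $\{|h|\le3\eta\}$, so their total length is at most $\beta$.

*Regular cells are crossed in one direction only.* By (8), the drift of $x$ is

$$
\dot x_d-ke+W^*\phi_t+\varepsilon-\|W\|\,v(t)\phi_t .
$$

While $x$ lies in a regular cell on which $h>0$, this drift is at most $c-\Lambda\eta\le-\Lambda\eta/2$ for large $\Lambda$. An upward crossing contains a time interval, of some length $s>0$, during which $x$ stays in the cell and gains $\Delta$. By (10), this requires

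$$
As^{1/4}\ge\Delta+\Lambda\eta s/2\ge\Delta^{3/4}(\Lambda\eta s/2)^{1/4},
$$

which is impossible for large $\Lambda$. In the same way, a regular cell on which $h<0$ cannot be crossed downward.

For each regular cell there is therefore a monotone function $\iota_i:\mathcal I\to\{0,1\}$ that equals $1$ when $x\ge z_i+\Delta$ and $0$ when $x\le z_i$. For $h>0$, it is the indicator of the times before the first visit to $(-\infty,z_i]$. The case $h<0$ is symmetric.

*The state is nearly uncorrelated with the reference.* Let $\hat x$ be $x$ clipped to $[-R,R]$. Then $\hat x+R=\sum_i\min\{\Delta,(x-z_i)_+\}$, and $x$ is interior to at most one cell. Hence

$$
\Big|\hat x+R-\Delta\sum_{i\text{ regular}}\iota_i\Big|\le\beta+\Delta\le2\beta .
$$

Let $y\triangleq x_d-m$. Then $|y|\le2R$ and $\int_{\mathcal I}y\,\mathrm dt=0$. The integral of $y$ over any interval is at most $2RT_d$ in absolute value. Each $\iota_i$ is the indicator of an interval, and there are at most $2R/\Delta$ of them, so

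$$
\Big|\int_{\mathcal I}\hat xy\,\mathrm dt\Big|\le4R^2T_d+4\beta RL\le\delta L/2 .
$$

Finally, $e^2\ge(\hat x-x_d)^2\ge y^2-2(\hat x-m)y$. Integrating over $\mathcal I$ gives $\int_{\mathcal I}e^2\mathrm dt\ge(C-\delta)L$. ∎

### Proof of Lemma 3

By (M1) and the Borel–Cantelli lemma, almost surely

$$
\sup_{t\in[t_j,t_{j+1}]}\Big\|\int_{t_j}^tG\,\mathrm d\omega\Big\|=o(\sqrt{t_j}). \tag{21}
$$

Fix an outcome for which (21) and Lemma 1 hold, and consider a subsequence as in the statement.

Since $P^j$ is bounded, $\tilde W$ varies by $O(1)$ on $[t_j,t_{j+1}]$, and $\|e\|=O(1)$ at some time in this interval. Integrating (9) up to that time shows that $\tilde W(t_j)\tilde W(t_j)^\top/(\gamma t_j)\to D^\infty$. Pass to a further subsequence along which $\tilde W(t_j)/\sqrt{\gamma t_j}\to K$ and $x(t_j+\cdot)$ converges weakly in $L^2(0,T_d)$ to some $z$. Then $KK^\top=D^\infty$.

Multiply (8) by $\chi(t-t_j)$, where $\chi$ is smooth and compactly supported in $(0,T_d)$, and integrate by parts. Using (21) yields

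$$
\tilde W(t_j)\int_0^{T_d}\chi(s)\,\phi(x(t_j+s))\,\mathrm ds=o(\sqrt{t_j}).
$$

Since $\phi$ is affine and $\chi$ is arbitrary, $K\phi(z(s))=0$ for almost every $s$.

Write $K\phi(z)=K_1z+K_0$. The features form a basis of the affine functions, so $[K_1,K_0]$ has the same rank as $K$. Since $K_0=-K_1z(s)$ for some $s$, it follows that $\operatorname{rank}K_1=\operatorname{rank}K=\operatorname{rank}D^\infty$.

For $v$ in the row space of $K_1$, the function $v^\top z$ is constant almost everywhere. Weak lower semicontinuity of the norm gives

$$
v^\top P^\infty v\ge\frac1{T_d}\int_0^{T_d}\big(v^\top z-v^\top x_d\big)^2\mathrm ds\ge v^\top Cv. \qquad∎
$$
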